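\documentclass[aip,preprint]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\begin{document}

\title{Denoising-Induced Hyperedges in Networks of Phase Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Time series are usually smoothed before a network is inferred from them. We ask whether smoothing changes the network. For weakly coupled phase oscillators with pairwise phase-difference coupling, the output of a linear filter with exponentially decaying kernel solves an exact differential equation. We determine the hypergraph of this equation for almost all frequencies and weights. Unless the filter is a pure time shift, every set of nodes upstream of a given node acts on it jointly. The strength of this interaction has exact order $\varepsilon^{d}$, where $\varepsilon$ is the coupling strength and $d$ is the least number of edges that connect the set to the node. Nonlinear denoising is no remedy. If a Lipschitz sliding-window denoiser commutes with phase offsets and keeps all weakly coupled pairwise phase networks pairwise, then it removes no small periodic oscillation.
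\end{abstract}

\maketitle

\begin{quotation}
Interactions among three or more units are now sought in many kinds of data, and the data are often filtered first. A filter treats each channel separately, so one might expect it to leave the question of who interacts with whom untouched. For weakly coupled phase oscillators with typical frequencies and weights, we prove the opposite. A moving average turns a strongly connected pairwise network into a complete hypergraph, and the strength of each new interaction is set by the smallest tree that joins its participants in the true network.
\end{quotation}

\section{Introduction}

An equation recovered from multivariate data is commonly read as a wiring diagram. A term containing two variables is taken as a link, and a term containing more is taken as a higher-order interaction, or hyperedge.

The data behind such diagrams have often been filtered. Delabays et al.\ \cite{delabays} detect hyperedges through mixed derivatives of the recovered vector field. In low-pass filtered EEG recordings, they attribute more than $60\%$ of the dynamics to nonpairwise terms. It is therefore useful to know what the filter alone does to these derivatives.

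Kiran \cite{kiran} recently interpreted the one-period moving average of a periodic system as a near-identity change of coordinates. In that work, regression on filtered data returns the averaged equation up to $\mathcal O(\varepsilon^2)$, and two coupled phase oscillators serve as the example. With more oscillators a new question arises, because each filtered coordinate depends on the states of many nodes. Does filtering preserve the network? If it does not, which interactions appear, how strong are they, and can a better denoiser avoid them?

Pairwise systems are known to acquire nonpairwise terms under other operations. These include phase reduction beyond first order \cite{kralemann,leon,muolo} and the elimination of fast adaptive weights \cite{kuehn}. Closest to our question, Nijholt et al.\ \cite{nijholt} showed that resonances among three frequencies produce triadic terms at second order in a normal form, and that model recovery finds these terms. D\"onmez and Rink \cite{donmez} reconstruct resonant interactions from noisy data. For linear stochastic models, in contrast, Granger causality is unchanged by invertible filtering \cite{barnett}. We know of no earlier result that identifies the hyperedges created by a given filter.

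We identify them at every order, for weakly coupled phase oscillators with generic frequencies and weights. No resonance is needed. The main point is that no cancellation occurs, whichever nontrivial exponentially decaying kernel and whichever nonconstant coupling functions are used. We then prove an impossibility theorem for nonlinear denoisers.

\section{Problem Setup}

Let $\Gamma$ be a directed graph on $N$ nodes, without loops or repeated edges. Each edge $e=(j\to v)$ carries a weight $a_e\in\R$ and a coupling function $h_e$. The unwrapped phases $\theta\in\R^N$ obey
\begin{equation}\label{net}
\dot\theta=\omega+\varepsilon F(\theta),\qquad
F_v(\theta)=\sum_{e=(j\to v)}a_e\,h_e(\theta_j-\theta_v).
\end{equation}
We denote the flow by $\varphi_s$. Every channel is passed through the same filter,
\begin{equation}\label{filter}
y(t)=\int\theta(t+s)\,d\mu(s),
\end{equation}
where $\mu$ is a signed measure of total mass one. Its frequency response is $\hat\mu(\nu)=\int\ee^{i\nu s}d\mu(s)$. Translating $\mu$ only shifts time in $y$, so we take $\int s\,d\mu=0$. Pure time shifts then correspond to the point mass $\mu=\delta_0$.

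\subsection{The Filtered Equation}

We have $y(t)=Y(\theta(t))$, where $Y(x)=\int\varphi_s(x)\,d\mu(s)$. When $Y$ is invertible, every filtered trajectory solves
\begin{equation}\label{G}
\dot y=G(y),\qquad G(y)=\omega+\varepsilon\int F\big(\varphi_s(Y^{-1}(y))\big)\,d\mu(s).
\end{equation}
This equation involves no truncation. It is what a consistent recovery method returns from noise-free filtered data that cover the phase space. Its features cannot be removed by collecting more data.

To compute $G$, write $\varphi_s(Y^{-1}(y))=y+\omega s+u(s)$. Then $\int u\,d\mu=0$, and therefore
\begin{equation}\label{fix}
u=\varepsilon J\big[F(y+\omega s+u)\big],\qquad
G(y)=\omega+\varepsilon\int F(y+\omega s+u(s))\,d\mu(s).
\end{equation}
Here $Jf$ is the antiderivative of $f$ with zero $\mu$-mean:
\begin{equation}\label{J}
(Jf)(s)=\int\kappa(s,\sigma)f(\sigma)\,d\sigma,\qquad
\kappa(s,\sigma)=1_{\sigma<s}-M(\sigma),\qquad M(\sigma)=\mu((\sigma,\infty)).
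\end{equation}

\subsection{Hyperedges and Steiner Distance}

Fix a receiving node $r$ and a nonempty set $S$ of other nodes, and put $\partial_S=\prod_{j\in S}\partial/\partial y_j$. Following the mixed-derivative criterion \cite{delabays,kuehn}, we call $S\to r$ a \emph{hyperedge} of $G$ if $\partial_SG_r\not\equiv0$. Its \emph{strength} is $\|\partial_SG_r\|_\infty$. Thus $S\to r$ is a hyperedge exactly when $G_r$ is not a sum of terms that each omit a node of $S$. Terms that contain $S$ together with further nodes count towards $S$. The hyperedges do not change if each phase is reparametrized separately. The original system has none with $|S|\ge2$.

Let $d(S,r)$ be the least number of edges in a subgraph of $\Gamma$ in which every node of $S$ has a directed path to $r$. We set $d(S,r)=\infty$ if there is no such subgraph. A minimizing subgraph is a tree directed towards $r$, since it suffices to keep the first edge of a shortest path from each node. We call it a \emph{Steiner tree}. Note that $d(S,r)\ge|S|$. For undirected graphs, $d(S,r)$ is the Steiner distance \cite{chartrand} of $S\cup\{r\}$.

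\section{Main Results: An Informal Overview}

The hypotheses are listed in full in Section~\ref{sec:formal}.

\subsection{Filtering Creates Every Possible Hyperedge}

Suppose that the filter is not a pure time shift. For almost all frequencies and weights,
\begin{equation}
\text{strength of }S\to r\ \asymp\ |\varepsilon|^{d(S,r)}\qquad(\varepsilon\to0).
\end{equation}
The upper bound holds for all frequencies and weights, uniformly in $N$. A strongly connected graph therefore becomes the complete hypergraph. The exponents do not depend on the filter, so a better design can improve only the constants.

The lower bound is the difficult part. The leading coefficient is a sum of many iterated integrals with different signs. We write it as the Fourier transform of a measure and examine that measure near a diagonal. There, an alternating sum over time orderings reduces to a single Lie bracket, which can be computed.

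One piece of information survives exactly: the linearization at a phase-locked state.

\subsection{Nonlinear Denoising Is No Remedy}

One may try to avoid the effect with a running median or with wavelet thresholding. Consider any Lipschitz sliding-window denoiser that commutes with adding a constant. If it keeps all weakly coupled pairwise networks on three or four nodes pairwise, then it returns every small periodic ripple intact, up to a fixed time shift and offset. In this class, removing fast oscillations is incompatible with preserving pairwise structure.

\section{Illustrative Example}

Consider the Kuramoto chain $3\to2\to1$,
\begin{equation}\label{chain}
\dot\theta_1=\omega_1+\varepsilon\sin(\theta_2-\theta_1),\qquad
\dot\theta_2=\omega_2+\varepsilon\sin(\theta_3-\theta_2),\qquad
\dot\theta_3=\omega_3 .
\end{equation}
We use the centered moving average of length $T$, for which $\hat\mu(\nu)=\sin(\nu T/2)/(\nu T/2)$. Let $\alpha=\omega_2-\omega_1$ and $\gamma=\omega_3-\omega_2$ be nonzero, and put
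\[
\rho(\alpha,\gamma)=\hat\mu(\alpha+\gamma)-\hat\mu(\alpha)\hat\mu(\gamma).
\]
This quantity measures the failure of filtering to commute with multiplication, an effect familiar from large-eddy simulation \cite{leonard}. Appendix~\ref{app:example} gives
\begin{equation}\label{example}
\begin{split}
G_1={}&\omega_1+\varepsilon\hat\mu(\alpha)\sin(y_2-y_1)
+\frac{\varepsilon^2}{2\alpha}\big[\rho(\alpha,-\alpha)+\rho(\alpha,\alpha)\cos(2y_2-2y_1)\big]\\
&-\frac{\varepsilon^2}{2\gamma}\big[\rho(\alpha,\gamma)\cos(y_3-y_1)+\rho(\alpha,-\gamma)\cos(2y_2-y_1-y_3)\big]+\mathcal O(\varepsilon^3).
\end{split}
\end{equation}
The second line contains a false link and a triadic term. Both have order $\varepsilon^2$, in agreement with $d(\{3\},1)=d(\{2,3\},1)=2$. This is also the order of the error tolerated in Ref.~\onlinecite{kiran}.

The new terms can dominate the recovered coupling. For $\alpha=2\pi/T$ and $\gamma=\pi/T$,
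\begin{equation}
G_1=\omega_1+\frac{\varepsilon^2T}{4\pi}+\frac{\varepsilon^2T}{\pi^2}\Big[\tfrac13\cos(y_3-y_1)-\cos(2y_2-y_1-y_3)\Big]+\mathcal O(\varepsilon^3).
\end{equation}
To this order the true coupling term has disappeared. Neither of the remaining terms is resonant, so a normal form would contain neither. The choice $\alpha=\gamma=2\pi/T$ leaves instead a resonant triad, of the kind found in Ref.~\onlinecite{nijholt}.

Finally, $\rho(0,\gamma)=0$, so the second line of Eq.~(\ref{example}) vanishes when $\omega_1=\omega_2$. Some frequencies must therefore be excluded from the lower bound.

\section{Formal Statements}\label{sec:formal}

\subsection{Technical Assumptions}

\textbf{[A1]} Each $h_e$ is real, smooth, $2\pi$-periodic and nonconstant. We put
\[
B_q=\max_v\sum_{e=(j\to v)}|a_e|\,\|h_e\|_{C^q},\qquad L=2B_1 .
\]

\textbf{[A2]} The filter $\mu$ is a real signed Borel measure with $\mu(\R)=1$, $\int s\,d\mu=0$, and $\int\ee^{\beta|s|}d|\mu|<\infty$ for some $\beta>0$. We fix $\varepsilon_0>0$ such that
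\[
L\varepsilon_0\le\beta/2,\qquad \int\big(\ee^{L\varepsilon_0|s|}-1\big)\,d|\mu|(s)\le\tfrac12 .
\]
After centering, this covers continuous and discrete moving averages, as well as Savitzky--Golay, Gaussian and Butterworth filters. For the moving average of length $T$ one may take $\varepsilon_0=1/(LT)$.

\textbf{[A3]} In Theorem~\ref{thm:nonlinear}, the filter is replaced by $y_v(t)=\Phi(\theta_v(t+\cdot))$. The map $\Phi:C[-T,T]\to\R$ is Lipschitz for the supremum norm and satisfies $\Phi(x+b)=\Phi(x)+b$ for every constant $b$.

\subsection{Filtering Creates Every Possible Hyperedge}

We first record what the filter cannot do.

\begin{theorem}\label{thm:upper}
Assume [A1] and [A2], and let $|\varepsilon|\le\varepsilon_0$.
\begin{enumerate}
\item The map $Y$ is a $C^1$ diffeomorphism of $\R^N$, and $G$ is $2\pi$-periodic in each variable. If $j\ne r$ has no path to $r$, then $G_r$ does not depend on $y_j$.
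\item For each $m\ge1$ there are $\varepsilon_m,C_m>0$, depending only on $m$, $\mu$ and $B_{2m+1}$, such that
\[
\|\partial_SG_r\|_\infty\le C_m|\varepsilon|^m\qquad\text{whenever } d(S,r)=m\text{ and }|\varepsilon|\le\varepsilon_m .
\]
\item If $x^*+\Omega t\,(1,\dots,1)$ is a solution of Eq.~(\ref{net}), then $Y(x^*)=x^*$ and $DG(x^*)=\varepsilon DF(x^*)$.
\end{enumerate}
\end{theorem}

Our main result says that everything allowed by items 1 and 2 does occur.

\begin{theorem}\label{thm:main}
Fix a graph $\Gamma$, coupling functions satisfying [A1], and a filter $\mu\ne\delta_0$ satisfying [A2]. There is a closed Lebesgue-null set $\mathcal Z$ of parameters $(\omega,a)$ such that, for $(\omega,a)\notin\mathcal Z$ and all $r,S$ with $d(S,r)<\infty$, the limit
\begin{equation}\label{law}
\lim_{\varepsilon\to0}\ |\varepsilon|^{-d(S,r)}\,\|\partial_SG_r\|_\infty
\end{equation}
exists and lies in $(0,\infty)$. Moreover:
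\begin{enumerate}
\item For undirected graphs, the same holds within the space of symmetric weights.
\item If $(S,r)$ has only one Steiner tree, then for almost all $\omega$ the limit is positive for every choice of nonzero weights.
\item Suppose that the $h_e$ are real analytic, $\mu$ has compact support, and $(\omega,a)\notin\mathcal Z$. Then every $S\to r$ with $d(S,r)<\infty$ is a hyperedge for all but finitely many $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$.
\end{enumerate}
\end{theorem}

This determines the best precision available to a library of bounded interaction order. Let $\mathcal H_p$ consist of all sums of continuous $2\pi$-periodic functions that each depend on $y_r$ and on at most $p$ other phases. Pairwise models correspond to $p=1$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $(\omega,a)\notin\mathcal Z$ and $p\ge1$. If at least $p+1$ other nodes have a path to $r$, then
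\[
\inf_{H\in\mathcal H_p}\|G_r-H\|_\infty\asymp|\varepsilon|^{p+1}\qquad(\varepsilon\to0).
\]
\end{corollary}

\subsection{Nonlinear Denoising Is No Remedy}

Here we allow general pair couplings,
\begin{equation}\label{general}
\dot\theta_v=\omega_v+\sum_{j\ne v}H_{vj}(\theta_v,\theta_j),
\end{equation}
with $H_{vj}$ smooth and $2\pi$-periodic in both arguments. We say that $\Phi$ \emph{keeps this network pairwise} if there are continuous functions $g_{vj}$ such that every denoised trajectory solves $\dot y_v=\sum_{j\ne v}g_{vj}(y_v,y_j)$.

\begin{theorem}\label{thm:nonlinear}
Assume [A3] and let $0<\delta\le\infty$. Suppose that $\Phi$ keeps pairwise every network (\ref{general}) that has three or four nodes and satisfies $\|H_{vj}\|_{C^1}<\delta$. Then there is $s_0\in[-T,T]$ such that
\begin{equation}\label{trivial}
\Phi(x)=x(s_0)+\Phi(0)
\end{equation}
for every signal $x(s)=b+ws+P(\Omega s)$, where $b,w,\Omega\in\R$, the function $P$ is smooth and $2\pi$-periodic, and $\|\Omega P'\|_{C^1}<\delta$. If $\delta=\infty$, then Eq.~(\ref{trivial}) holds for all $x\in C[-T,T]$.
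\end{theorem}

\section{Conclusion}

At weak coupling, linear filtering conjugates the dynamics of a phase network but does not preserve its interaction structure. For generic parameters it creates every hyperedge that the paths of the graph permit, at the order given by the Steiner distance. A nonzero mixed derivative in an equation recovered from filtered data is therefore not, by itself, evidence of a nonpairwise mechanism. Our theorems concern phase models, and they do not show that any particular empirical finding is an artifact.

We have not determined the exact orders for identical frequencies. We also do not know whether different Steiner trees can cancel for all frequencies when the weights are equal.

\appendix

\section{Derivation of the Illustrative Example}\label{app:example}

Put $A=y_2-y_1$ and $B=y_3-y_2$. Since $\mu$ is symmetric, Eq.~(\ref{fix}) gives, to first order in $\varepsilon$,
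\[
u_1=-\frac{\varepsilon}{\alpha}\big[\cos(A+\alpha s)-\hat\mu(\alpha)\cos A\big],\qquad
u_2=-\frac{\varepsilon}{\gamma}\big[\cos(B+\gamma s)-\hat\mu(\gamma)\cos B\big].
\]
We insert these into
\[
G_1=\omega_1+\varepsilon\hat\mu(\alpha)\sin A+\varepsilon\int\cos(A+\alpha s)\,(u_2-u_1)\,d\mu+\mathcal O(\varepsilon^3).
\]
Converting products of cosines to sums yields Eq.~(\ref{example}).

\section{Proof of Theorem 1}

We use the maximum norm on $\R^N$. The derivatives of $F$ of order at most $q$ then have norm at most $2^qB_q$, and $\|DF\|\le L$.

\subsection{Proof of Theorem 1, item (1)}

Gronwall's inequality gives $\|D\varphi_s-I\|\le\ee^{L|\varepsilon s|}-1$. By [A2], $Y$ is $C^1$ and $\|DY-I\|\le1/2$, so $Y$ is a diffeomorphism. Since $Y-\id$ is periodic, so is $G$.

The node $r$ and the nodes with a path to $r$ form a closed subsystem, which satisfies the same bounds. The component $G_r$ can be computed from that subsystem alone. $\square$

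\subsection{Proof of Theorem 1, item (2)}

Let $q=2m+1$ and $|\varepsilon|\le1$. Apply Gronwall's inequality to the successive variational equations. Each derivative of $\varphi_s(x)$ in $(x,\varepsilon)$ of order between $1$ and $q$ is then bounded by $\ee^{qL|\varepsilon s|}$ times a polynomial in $|s|$. The polynomial depends only on $q$ and $B_q$. If $qL|\varepsilon|\le\beta/2$, these bounds are $|\mu|$-integrable.

Since $\|(DY)^{-1}\|\le2$, the inverse function theorem and Eq.~(\ref{G}) show that $G-\omega$ is $C^q$ in $(y,\varepsilon)$ for small $\varepsilon$. Its $C^q$ norm is bounded in terms of $q$, $B_q$ and $\mu$.

Let $G^{(l)}$ be the coefficient of $\varepsilon^l$ in the Taylor expansion of $G$. By Eq.~(\ref{fix}), it is a homogeneous polynomial of degree $l$ in the weights. Consider a monomial, and let $E$ be the set of edges that occur in it. We set all other weights to zero and apply item (1). This shows that the coefficient of the monomial in $G_r^{(l)}$ depends only on $y_r$ and on nodes with a path to $r$ within $E$.

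The coefficient is therefore annihilated by $\partial_S$ unless $E$ connects $S$ to $r$, which requires $|E|\ge m$. Hence $\partial_SG_r^{(l)}=0$ for $l<m$. For $l=m$, only the monomials $a^\TT=\prod_{e\in\TT}a_e$ of Steiner trees $\TT$ remain. As $|S|\le m$, Taylor's theorem gives
\begin{equation}\label{leading}
\partial_SG_r=\varepsilon^m\sum_{\TT}a^\TT\,\partial_Sg_\TT(y,\omega)+\mathcal O(\varepsilon^{m+1}),
\end{equation}
uniformly in $y$, where $g_\TT$ is the coefficient of $a^\TT$ in $G_r^{(m)}$. Both the sum and the remainder are controlled by the $C^q$ norm above. $\square$

\subsection{Proof of Theorem 1, item (3)}

The identity $Y(x^*)=x^*$ holds because $\mu$ is centered. Along the locked solution, $\varepsilon DF$ equals the constant matrix $A=\varepsilon DF(x^*)$. Differentiating $G(Y(x))=\omega+\varepsilon\int F(\varphi_s(x))\,d\mu$ at $x^*$ gives $DG(x^*)DY(x^*)=A\,DY(x^*)$. The matrix $DY(x^*)$ is invertible. $\square$

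\section{Proof of Theorem 2}

Fix a Steiner tree $\TT$ with $m$ edges. We shall find a Fourier coefficient of $\partial_Sg_\TT$ that is a nonzero analytic function of $\omega$.

\subsection{Fourier Coefficients}

Let $\bb_v$ denote the standard basis vectors. Assign an integer $k_e$ to each edge $e=(j\to v)$ of $\TT$, and put
\begin{equation}
\ell_e=k_e(\bb_j-\bb_v),\qquad n=\sum_{e\in\TT}\ell_e,\qquad \nu_e=\ell_e\cdot\omega,\qquad X_e(u)=\ee^{i\ell_e\cdot u}\,\bb_v .
\end{equation}
The vectors $\bb_j-\bb_v$ of a tree are linearly independent. Hence $n$ determines $k=(k_e)$. If all $k_e$ are nonzero, then $\omega\mapsto\nu$ maps onto $\R^m$.

We need only terms that are linear in each weight. We therefore treat the $a_e$ as commuting symbols with $a_e^2=0$. Analytic functions of these symbols are evaluated by their Taylor series, which terminate. We write $[a^E]$ for the coefficient of $\prod_{e\in E}a_e$.

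By Eq.~(\ref{fix}), $g_\TT$ is multilinear in the functions $h_e$ and continuous for their $C^m$ norms. Expanding $h_e(x)=\sum_l\hat h_e(l)\ee^{ilx}$ gives
\begin{equation}\label{fourier}
g_\TT(y,\omega)=\sum_k\Big(\prod_{e\in\TT}\hat h_e(k_e)\Big)\,c_k(\nu)\,\ee^{in\cdot y},
\end{equation}
where
\begin{equation}\label{c}
c_k(\nu)=\sum_{e\text{ into }r}\int\ee^{i\nu_es}\,[a^{\TT\setminus e}]\,\ee^{i\ell_e\cdot u(s)}\,d\mu(s),\qquad
u=\sum_{e\in\TT}a_eJ\big[\ee^{i\nu_es}X_e(u)\big].
\end{equation}

We now replace each oscillation $\ee^{i\nu_es}$ by an impulse at a time $s_e$. For $\mathbf s=(s_e)\in\R^m$, define $U$ and $R_e$ by
\begin{equation}\label{U}
U(s)=\sum_{e\in\TT}a_e\,\kappa(s,s_e)\,X_e(U(s_e)),\qquad
R_e(\mathbf s)=[a^{\TT\setminus e}]\,\ee^{i\ell_e\cdot U(s_e)} .
\end{equation}
The equations for $u$ and $U$ are solved uniquely by finitely many substitutions.

\begin{lemma}\label{lem:measure}
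The function $c_k$ is real analytic. It is the Fourier transform of the finite complex measure
\begin{equation}\label{measure}
d\mathcal M_k(\mathbf s)=\sum_{e\text{ into }r}R_e(\mathbf s)\,d\mu(s_e)\prod_{e'\ne e}ds_{e'} .
\end{equation}
In particular, $c_k\not\equiv0$ if $\mathcal M_k\ne0$.
\end{lemma}

\emph{Proof.} We claim that, for every entire function $f$ and every $E\subseteq\TT$,
\[
[a^E]f(u(s))=\int[a^E]f(U(s))\prod_{e\in E}\ee^{i\nu_es_e}\,ds_e .
\]
We use induction on $|E|$. For linear $f$, the claim follows from Eq.~(\ref{J}) and the claim for the sets $E\setminus e$. For general $f$, the coefficient $[a^E]f(u)$ is the sum of $D^lf(0)([a^{E_1}]u,\dots,[a^{E_l}]u)$ over all partitions $\{E_1,\dots,E_l\}$ of $E$. Different blocks involve disjoint integration variables, so the claim follows from the linear case. Inserting it into Eq.~(\ref{c}) gives $c_k(\nu)=\int\ee^{i\nu\cdot\mathbf s}\,d\mathcal M_k$.

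It remains to check absolute convergence. The kernel $\kappa$ is bounded, and $|\kappa(s,\sigma)|\le C\ee^{-\beta|\sigma|}$ for $|\sigma|>|s|$. Thus
\[
\int|\kappa(s,\sigma)|\,\ee^{\tau|\sigma|}\,d\sigma\le C_\tau\,\ee^{\tau|s|}\qquad(0<\tau<\beta).
\]
Each $R_e$ is a linear combination of products of kernels $\kappa$, arranged along a rooted tree on the variables $s_{e'}$ with root $s_e$. Integrating from the leaves shows that $\exp(\tau\sum_e|s_e|)$ is integrable against each term when $m\tau<\beta$. This justifies the integrations and gives analyticity. $\square$

\subsection{Clusters of Impulses}

Suppose that the times $s_e$ are distinct and that every $M(s_e)$ in Eq.~(\ref{U}) is replaced by the same number $z$. Put $\Delta=\sum_ea_eX_e(U(s_e))$. Then $U$ starts at $-z\Delta$, undergoes the jump $\id+a_eX_e$ at each time $s_e$, and ends at $(1-z)\Delta$.

This motivates a definition. For an ordered list $Z_1,\dots,Z_p$ of entire vector fields, let $\Delta$ be the unique solution without constant term of
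\begin{equation}\label{cluster}
\Delta=(\Psi-\id)(-z\Delta),\qquad \Psi=(\id+a_pZ_p)\circ\dots\circ(\id+a_1Z_1).
\end{equation}
For an entire function $f$, put
\[
\langle f;Z_1,\dots,Z_p\rangle_z=[a_1\cdots a_p]\,f(\Delta).
\]
We use the bracket $[A,B]=DB\,A-DA\,B$. It is a standard fact of control theory that exchanging two impulses produces their bracket \cite{agrachev}. The next lemma shows that this persists under the two-sided condition (\ref{cluster}), for every $z$.

\begin{lemma}\label{lem:swap}
Let $Z=[\cdots[[Z_1,Z_2],Z_3],\dots,Z_p]$ and suppose that $Df(0)Z(0)\ne0$. Then, for every $z$, some permutation $\pi$ satisfies $\langle f;Z_{\pi(1)},\dots,Z_{\pi(p)}\rangle_z\ne0$.
\end{lemma}

\emph{Proof.} We first show that
\begin{equation}\label{swap}
\langle f;\dots,A,B,\dots\rangle_z-\langle f;\dots,B,A,\dots\rangle_z=\langle f;\dots,[A,B],\dots\rangle_z .
\end{equation}
Let $a$ and $b$ be the symbols attached to $A$ and $B$. Then
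\[
(\id+bB)\circ(\id+aA)=(\id+aA)\circ(\id+bB)+ab\,[A,B].
\]
Use the right-hand side in $\Psi$, with a new symbol $c$ in place of the displayed factor $ab$, where $c^2=0$. This gives $f(\Delta)=f_0+cf_1$. Setting $c=0$ yields the order $B,A$, and setting $c=ab$ yields the order $A,B$. The difference is $abf_1=ab\,f_1|_{a=b=0}$. Setting $a=b=0$ leaves the single impulse $\id+c[A,B]$. This proves Eq.~(\ref{swap}).

Suppose now that all orderings of a list give zero. By Eq.~(\ref{swap}), so do all orderings of the list in which two members are replaced by their bracket. Repeating this step gives $0=\langle f;Z\rangle_z=Df(0)Z(0)$, a contradiction. $\square$

\begin{lemma}\label{lem:bracket}
Consider any tree directed towards a node $r$, with at least one edge and with prescribed integers $|k_e|\ge1$. The signs of the $k_e$ can be chosen so that:
\begin{enumerate}
\item $n_v\ne0$ for every node $v\ne r$ of the tree;
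\item the iterated bracket of all the $X_e$, in a suitable order, equals $\zeta\,\ee^{in\cdot u}\bb_r$ with $\zeta\ne0$.
\end{enumerate}
\end{lemma}

\emph{Proof.} We grow the tree from $r$, one edge at a time. Both claims hold for a single edge. Suppose that they hold for a subtree, with bracket $Z=\zeta\,\ee^{in\cdot u}\bb_r$. Attach a new node $j$ by an edge $e=(j\to v)$. Then
\[
[Z,X_e]=-i\zeta\,\ee^{i(n+\ell_e)\cdot u}\,\bb_r\times
\begin{cases}n_v,&v\ne r,\\ n_r+k_e,&v=r.\end{cases}
\]
If $v\ne r$, the bracket is nonzero, and we choose the sign of $k_e$ so that the new entry $n_v-k_e$ is nonzero. If $v=r$, we choose it so that $n_r+k_e\ne0$. In both cases the new entry at $j$ is $k_e\ne0$. $\square$

\subsection{Absence of Cancellation}

\begin{lemma}\label{lem:nonzero}
Let $\mu\ne\delta_0$, and prescribe integers $|k_e|\ge1$ on $\TT$. The signs can be chosen so that $\mathcal M_k\ne0$ and $n_v\ne0$ for every node $v\ne r$ of $\TT$.
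\end{lemma}

\emph{Proof.} Once the order of the times is fixed, each $R_e$ is a polynomial in the numbers $M(s_{e'})$, $e'\ne e$. We distinguish two cases.

\emph{Case 1: $d\mu=K(s)\,ds$.} Choose the signs by Lemma~\ref{lem:bracket}. Let $\sigma$ be a Lebesgue point of $K$ with $K(\sigma)\ne0$, and put $z=M(\sigma)$. Lemma~\ref{lem:swap}, with $f(u)=u_r$, gives an ordering $e_1,\dots,e_m$ such that
\[
\chi=\langle u_r;X_{e_1},\dots,X_{e_m}\rangle_z\ne0 .
\]
Let $W_\eta=\{\sigma-\eta<s_{e_1}<\dots<s_{e_m}<\sigma+\eta\}$. As $\eta\to0$, each $R_e$ converges uniformly on $W_\eta$ to a constant, because $M$ is continuous. The sum of these constants over the edges into $r$ is $[a^\TT]\Delta_r=\chi$.

The set $W_\eta$ fills the fraction $1/m!$ of a cube centered at $(\sigma,\dots,\sigma)$. Hence the mean of $|K(s_e)-K(\sigma)|$ over $W_\eta$ tends to zero. It follows that
\[
\mathcal M_k(W_\eta)/\operatorname{vol}(W_\eta)\longrightarrow K(\sigma)\chi\ne0 .
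\]

\emph{Case 2: $\mu$ has a nonzero singular part $\mu_{\rm s}$.} Fix an edge $e_0=(j\to r)$ of $\TT$. Removing it leaves two trees $\TT_r$ and $\TT_j$ on disjoint sets of nodes, directed towards $r$ and $j$. Choose the signs on each by Lemma~\ref{lem:bracket}. Then choose the sign of $k_{e_0}$ so that $n_j\ne0$.

Let $\mathcal N$ be a Lebesgue-null Borel set that carries $\mu_{\rm s}$. On the set $\{s_{e_0}\in\mathcal N\}$, all terms of Eq.~(\ref{measure}) vanish except
\begin{equation}\label{singular}
R_{e_0}(\mathbf s)\,d\mu_{\rm s}(s_{e_0})\prod_{e\ne e_0}ds_e .
\end{equation}
Take $s_*$ in the support of $\mu_{\rm s}$. Since $\mu$ is centered and differs from $\delta_0$, it is not a point mass. Hence $M(\sigma)\ne1_{\sigma<s_*}$ on a set of positive Lebesgue measure. We can thus choose a continuity point $\sigma\ne s_*$ of $M$ with $\lambda=\kappa(s_*,\sigma)\ne0$. Put $z=M(\sigma)$.

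Let $s_{e_0}$ tend to $s_*$, and let the other times tend to $\sigma$ in a fixed order. In computing $R_{e_0}$ we may set $a_{e_0}=0$. Then $U(s_{e_0})\to\lambda\Delta$, where $\Delta$ solves Eq.~(\ref{cluster}) for the other $m-1$ edges. The component $\Delta_r$ involves only the edges of $\TT_r$, and $\Delta_j$ only those of $\TT_j$. Consequently
\[
R_{e_0}\longrightarrow
\big\langle\ee^{-ik_{e_0}\lambda u_r};(X_e)_{e\in\TT_r}\big\rangle_z\;
\big\langle\ee^{ik_{e_0}\lambda u_j};(X_e)_{e\in\TT_j}\big\rangle_z ,
\]
where a tree without edges contributes the factor one. By Lemmas~\ref{lem:swap} and~\ref{lem:bracket}, the order can be chosen so that both factors are nonzero.

Thus $R_{e_0}$ has no zeros on the product of a neighborhood of $s_*$ and a nonempty open subset of $\R^{m-1}$. This product has positive measure for $|\mu_{\rm s}|\otimes\mathrm{Leb}$, so the measure (\ref{singular}) is nonzero. $\square$

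\subsection{Completion of the Proof}

Each $h_e$ is real and nonconstant, so we can choose $|k_e|\ge1$ with $\hat h_e(\pm|k_e|)\ne0$. Choose the signs by Lemma~\ref{lem:nonzero}, and let $n$ be the resulting mode. Let $\Pi(\omega,a)$ be the $n$th Fourier coefficient of the sum in Eq.~(\ref{leading}).

Each Steiner tree contributes at most one term of its series (\ref{fourier}) to $\Pi$. By Lemma~\ref{lem:measure}, $\Pi$ is therefore a polynomial in $a$ with coefficients that are real analytic in $\omega$. The coefficient of $a^\TT$ is
\[
\prod_{v\in S}(in_v)\ \prod_{e\in\TT}\hat h_e(k_e)\ c_k(\nu).
\]
It does not vanish identically, by Lemmas~\ref{lem:measure} and~\ref{lem:nonzero} and the surjectivity of $\omega\mapsto\nu$. Hence the zero set of $\Pi$ is closed and null. Let $\mathcal Z$ be the union of these sets over the finitely many pairs $(S,r)$ with $d(S,r)<\infty$. By Eq.~(\ref{leading}), the limit (\ref{law}) exists and is at least $|\Pi(\omega,a)|$.

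For item 1, different trees directed towards $r$ have different undirected edge sets. Their monomials therefore remain distinct for symmetric weights. For item 2, $\Pi$ consists of a single monomial.

Under the assumptions of item 3, $G$ is real analytic in $(y,\varepsilon)$ on a neighborhood of $\R^N\times[-\varepsilon_0,\varepsilon_0]$. The $n$th Fourier coefficient of $\partial_SG_r$ is then analytic in $\varepsilon$ and equals $\varepsilon^m\Pi+\mathcal O(\varepsilon^{m+1})$. It has finitely many zeros in $[-\varepsilon_0,\varepsilon_0]$. $\square$

\subsection{Proof of Corollary 1}

By the proof of Theorem~\ref{thm:upper}, the coefficient of a monomial of degree at most $p$ involves at most $p$ nodes other than $r$. The Taylor polynomial of $G_r$ of degree $p$ in $\varepsilon$ therefore belongs to $\mathcal H_p$. This gives the upper bound.

For the lower bound, grow a tree with $p+1$ edges directed towards $r$, and let $S$ be the set of its other nodes. Then $d(S,r)=|S|=p+1$. The mode $n$ constructed above has $n_v\ne0$ for all $v\in S$, so it is absent from every $H\in\mathcal H_p$. Its coefficient in $G_r$ has exact order $|\varepsilon|^{p+1}$, and its modulus is a lower bound for $\|G_r-H\|_\infty$. $\square$

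\section{Proof of Theorem 3}

Call $x_0(s)=ws+P(\Omega s)$ a \emph{base signal} if $P$ is smooth and $2\pi$-periodic and $\|\Omega P'\|_{C^1}<\delta$.

By extension and cutoff, there is $\eta=\eta(\delta,T)>0$ with the following property. Every smooth $\xi$ on $[-T,T]$ with $\|\xi\|_{C^2}<\eta$ can be written as $\xi(s)=Q(s/(2T))$, where $Q$ is smooth, $2\pi$-periodic, supported in $[-1,1]+2\pi\mathbb Z$, and satisfies $\|Q'\|_{C^1}<2T\delta$. Call such a $\xi$ \emph{small}.

\subsection{Pairwise Output Forces Additivity}

Let $x_0$ be a base signal, and let $\xi_1,\xi_2$ be small, with extensions $Q_1,Q_2$. The hypothesis applies to the network
\[
\dot\theta_1=\dot\theta_2=\frac1{2T},\qquad\dot\theta_3=\Omega,\qquad
\dot\theta_4=w+\frac{Q_1'(\theta_1)+Q_2'(\theta_2)}{2T}+\Omega P'(\theta_3).
\]
Its solutions satisfy $\theta_4=b+wt+Q_1(\theta_1)+Q_2(\theta_2)+P(\theta_3)$, with $b$ arbitrary. By [A3], $y_j=\theta_j+c_j$ for $j\le3$, with fixed constants $c_j$. Also $y_4=b+wt+\Xi(\theta_1,\theta_2,\theta_3)$, where
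\[
\Xi(\theta_1,\theta_2,\theta_3)=\Phi\Big(s\mapsto ws+Q_1\big(\theta_1+\tfrac s{2T}\big)+Q_2\big(\theta_2+\tfrac s{2T}\big)+P(\theta_3+\Omega s)\Big).
\]
The derivative of $\Xi$ along the flow does not depend on $b$. At any given moment we may choose $b$ so that $y_4=0$. This derivative therefore equals $-w+\sum_{j\le3}g_{4j}(0,\theta_j+c_j)$, a sum of functions of one phase each. It follows that
\[
\Sigma(t)=\sum_{p_1,p_2\in\{0,1\}}(-1)^{p_1+p_2}\;\Xi\Big(\frac t{2T}+p_1\pi,\ \frac t{2T}+p_2\pi,\ \Omega t\Big)
\]
has zero derivative.

At $t=\pi T$, the functions $Q_1$ and $Q_2$ are evaluated within distance $1/2$ of $\pi/2$ or $3\pi/2$, where they vanish. The four terms then cancel, so $\Sigma\equiv0$. At $t=0$ this reads
\begin{equation}\label{additive}
\Phi(x_0+\xi_1+\xi_2)-\Phi(x_0+\xi_1)-\Phi(x_0+\xi_2)+\Phi(x_0)=0 .
\end{equation}

\subsection{Reduction to a Linear Filter}

By Eq.~(\ref{additive}), the map $\xi\mapsto\Phi(x_0+\xi)-\Phi(x_0)$ is additive on small functions. It is also Lipschitz for the supremum norm. It therefore extends to a bounded linear functional on $C[-T,T]$, which is given by a signed measure $\mu_{x_0}$. This measure has mass one by [A3].

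If two base signals are within $\eta/2$ in $C^2$, their neighborhoods overlap in an open set of smooth functions, so their measures agree. Every base signal $x_0$ is joined to zero by the base signals $\tau x_0$, $0\le\tau\le1$. Hence there is a single measure $\mu$ such that
\begin{equation}\label{linear}
\Phi(x)=\Phi(0)+\int x\,d\mu
\end{equation}
whenever $x$ is the sum of a constant, a base signal and a small function.

Now apply $\Phi$ to the chain (\ref{chain}). For fixed $\omega$ and small $\varepsilon$, the function $s\mapsto\theta_v(t+s)-\theta_v(t)-\omega_vs$ is small for every solution and all $v,t$. On this network, $\Phi$ thus acts as the linear filter $\mu$, up to the offset $\Phi(0)$.

Suppose that $\mu$ is not a point mass. After centering $\mu$, item 2 of Theorem~\ref{thm:main} gives frequencies for which $\partial_2\partial_3G_1\not\equiv0$ for all small $\varepsilon\ne0$. The filtered trajectories fill $\R^3$, so they cannot solve a pairwise equation. This contradicts the hypothesis.

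Hence $\mu=\delta_{s_0}$, and Eq.~(\ref{linear}) becomes Eq.~(\ref{trivial}). If $\delta=\infty$, every smooth function on $[-T,T]$ is a base signal, and the last assertion follows by density. $\square$

\end{document}
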